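# CYCLE LENGTH AND THE WORST-CASE PERFORMANCE OF CYCLIC TRANSFERS FOR UNIT-DEMAND VEHICLE ROUTING ON TREES

Claude

*Autonomous unpublished manuscript*

A cyclic transfer passes demands around a cycle of routes. This paper asks how the worst local optimum depends on the length of the cycles searched. We answer the question for tree networks with one depot, unit demands and $m$ vehicles of capacity $Q$. Let a transfer involve at most $b$ routes, each passing at most $k$ demands. For every fixed $b\ge2$, the worst-case ratio over all instances with $Q/k\le\kappa$ is $\Theta(\min\{m,\kappa+\gamma_b(m)\})$. Here $\gamma_b(m)$ is the largest average degree of an $m\times m$ bipartite graph of girth greater than $2b$. When sets of any size may move, the ratio is therefore $\Theta(m^{1/2})$ for two routes and $\Theta(m^{1/3})$ for three. If the cycle length is also unrestricted, it lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. Up to a constant factor, these guarantees can be reached from any starting solution by cyclic transfers in polynomial time.

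---

Most improvement methods for vehicle routing exchange demands between two routes. Cyclic transfers (Thompson 1988, Thompson and Orlin 1989, Thompson and Psaraftis 1993) let any number of routes take part, each handing some of its demands to the next. They have become a standard example of very large-scale neighborhood search (Ahuja et al. 2002). Long cycles distinguish the method, and they also make its neighborhood hard to search. It is natural to ask what they buy.

The published worst-case analysis does not say. Thompson and Psaraftis show that a solution with no improving cyclic $k$-transfer can cost $m$ times the optimum, where $m$ is the number of vehicles. No assignment of demands to optimally routed vehicles is worse. Their example places $k+1$ or more demands at every stop, so it defeats long and short cycles alike. Their experiments, meanwhile, found three-route cycles almost as effective as variable depth search. We know of no published guarantee for vehicle routing that improves with the length of the transfer cycle.

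We prove such a guarantee for unit demands on a tree, together with a matching lower bound for each fixed cycle length. On a tree there are two reasons for a poor local optimum, and their effects add. Transferred sets may be too small, which costs a factor of order $Q/k$ and is the effect that Thompson and Psaraftis found. Cycles may also be too short, which costs a factor given by the extremal problem for graphs of large girth. Table I shows the second effect alone. Even on trees, the best earlier guarantee known to us in terms of $m$ was $m$ itself.

**Table I.** Worst-Case Ratio on Trees, With Unit Demands and Transferred Sets of Any Size

| Most Routes in a Cycle | Ratio |
|---|---|
| 2 | $\Theta(m^{1/2})$ |
| 3 | $\Theta(m^{1/3})$ |
| 5 | $\Theta(m^{1/5})$ |
| Any fixed $b\ge 2$ | $\Theta(\gamma_b(m))$ |
| No limit | $\Omega(\log m/\log\log m)$ and $O(\log m)$ |
| No limit, demands equidistant from the depot | $\Theta(\log m/\log\log m)$ |

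Routing on trees goes back to Labbé, Laporte and Mercure (1991). Special-purpose algorithms achieve ratio $4/3$ (Becker 2018) and $1+\varepsilon$ (Mathieu and Zhou 2022). Our bounds do not compete with these, since our subject is the quality of every local optimum of a general-purpose heuristic. The closest results of that kind concern edge exchanges for the TSP. Chandra, Karloff and Tovey (1999) built bad tours from graphs of large girth. Zhong (2021) obtained upper bounds by grouping edges by length, merging nearby points and bounding the girth of the resulting graph, and we borrow this plan. We also use the idea of Dror and Trudeau (1990) of pushing the smallest delivery around a cycle of routes that share customers.

The difficulty particular to our problem is capacity. When the vehicles are full, all routes in a cycle must give up exactly the same number of demands, and dividing a route at a prescribed number can be expensive. We show that every piece of a route has a single path along which it can be divided at any number. A transfer is then cheap whenever the receiving vehicle passes near the end of that path.

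Section 1 constructs these transfers. Section 2 proves the lower and upper bounds. Section 3 shows that the transfers needed can be found efficiently, and Section 4 discusses the limits of the results.

## 1. CYCLIC TRANSFERS ON TREES

Let $T$ be a tree with positive edge lengths, rooted at the depot $r$. Unit demands are located at its vertices, and a vertex may hold many of them. We assume that $T$ has an edge and that every leaf other than $r$ holds a demand. A *solution* partitions the demands into $m$ possibly empty *routes* of at most $Q$ demands each.

We regard edges as line segments and write $w(\cdot)$ for length. The path from $r$ to a point $x$ is $[r,x]$, and its length is $d(x)$. The point $x$ is *below* $y$ if $y\in[r,x]$. For a set $X$ of demands, let $T(X)$ be the union of the paths $[r,x]$, $x\in X$. An optimal tour of a route $A$ has length $2w(T(A))$. We drop the factor two throughout, so a solution costs $L=\sum_A w(T(A))$.

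Let $L^*$ be the optimal cost, let $W=w(T)$, and let $\mu_A=Q^{-1}\sum_{x\in A}d(x)$. Every edge must be used, and every route $A$ costs at least $\mu_A$. This gives the usual bounds (Haimovich and Rinnooy Kan 1985)

$$W\le L^*,\qquad \sum_A\mu_A\le L^*. \tag{1}$$

A *$(b,k)$-transfer* chooses distinct routes $A_1,\dots,A_s$, with $2\le s\le b$, and sets $S_i\subseteq A_i$ of at most $k$ demands. It moves each $S_i$ to $A_{i+1}$, where indices are cyclic, and the result must respect the capacities. These are the cyclic $k$-transfers with dummy demands of Thompson and Psaraftis, limited to $b$ routes. A solution is *$(b,k)$-optimal* if no such transfer lowers its cost.

For $b\ge2$ and $\kappa\ge1$, let $R_{wc}(m,b,\kappa)$ be the supremum of $L/L^*$ over all $(b,k)$-optimal solutions of tree instances with $m$ vehicles and $Q/k\le\kappa$. The case $\kappa=1$ places no limit on the transferred sets. Since each route costs at most $W$, we have $R_{wc}\le m$.

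Write $\langle X,Y\rangle=w(T(X)\cap T(Y))$ and $\bar S_i=A_i-S_i$. A transfer replaces the routes $S_i\cup\bar S_i$ by the routes $S_i\cup\bar S_{i+1}$. By inclusion and exclusion, its cost is

$$\sum_{i=1}^{s}\Big[\langle S_i,\bar S_i\rangle-\langle S_i,\bar S_{i+1}\rangle\Big]. \tag{2}$$

### 1.1. Dividing a Route

For the rest of this section and for the upper bounds, we fill every route to exactly $Q$ demands with dummies located at $r$. This changes neither the costs nor the $\mu_A$. Passing the same number $j\le k$ of real or dummy demands around a cycle of at most $b$ routes is then a $(b,k)$-transfer.

The *load* $a_A(y)$ is the number of demands of $A$ below $y$. It is constant on the interior of an edge. Put $K=\min\{k,Q/2\}$. An edge of $T(A)$ is *thin* for $A$ if its load is at most $K$, and *thick* otherwise.

Link each thin edge of $A$ to a child edge of greatest load in $T(A)$, if it has one. The links partition the thin edges into descending paths, which we call the *strands* of $A$. This is the heavy path decomposition of Sleator and Tarjan (1983), with loads as weights. A strand $P$ has length $\ell(P)$ and ends at a leaf $z(P)$ of $T(A)$. Let $D(P)$ be the set of demands of $A$ below the first edge of $P$, so that $|D(P)|\le K$.

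A *side branch* of $P$ consists of an edge that descends from an interior vertex of $P$ and is not in $P$, together with everything below that edge. We partition $D(P)$ into *blocks*. Each demand located on $P$ is a block by itself, and the demands of $A$ in any one side branch form a block.

**Lemma 1.** *Let $P$ be a strand of $A$ and let $0\le j\le|D(P)|$ be an integer. There is a set $S\subseteq D(P)$ with $|S|=j$ and*

$$T(S)\cap T(A-S)\subseteq[r,z(P)].$$

*If a given side branch of $P$ holds at least $j$ demands of $A$, then $S$ can be chosen to avoid that branch.*

**Proof.** Any union of blocks satisfies the inclusion. List the blocks from the bottom of $P$ upward. The first is a single demand at $z(P)$. Each later block is no larger than all its predecessors combined, because $P$ always follows an edge of greatest load. By induction, the unions of the first $i$ blocks take every size from zero to their total. (This is the criterion of Brown 1961 for complete sequences.) For the last assertion, use only the blocks that precede the given branch. Their total is at least $j$. ∎

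### 1.2. Improving Transfers

Routes whose strands end close together can be joined in a cycle. One route gives up a whole strand, and the others pay only for the gaps between the ends.

**Lemma 2.** *Let $A_1,\dots,A_s$ be distinct routes, with $2\le s\le b$. Let $P_i\ne P_i'$ be strands of $A_i$, each longer than $s\Delta$. Suppose that $z(P_i)$ is within distance $\Delta$ of $z(P'_{i+1})$ for every $i$. Then there is a $(b,k)$-transfer of negative cost.*

**Proof.** The hypothesis is preserved if we reverse the cycle and exchange primed and unprimed strands. We may therefore assume that $j=|D(P_1)|$ is the least value of $|D(\cdot)|$ among the $2s$ strands. Note that $j\le k$.

Let $S_1=D(P_1)$. For $i>1$, obtain a set $S_i$ of size $j$ from Lemma 1 applied to $P_i$. We can arrange that every $\bar S_i$ has a demand at $z(P_i')$. This is automatic unless $z(P'_i)$ lies in a side branch of $P_i$. In that case all of $P'_i$ lies in the branch, since strands of one route share no edge. For $i=1$ this would give $|D(P_1')|<j$, which is impossible. For $i>1$ the branch holds at least $|D(P'_i)|\ge j$ demands, so $S_i$ can avoid it.

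Now $T(S_i)\cap T(\bar S_i)$ lies in $[r,z(P_i)]$, and $T(\bar S_{i+1})$ covers all but a length $\Delta$ of this path. Hence each term of (2) is at most $\Delta$. For $i=1$ we have more precisely

$$\langle S_1,\bar S_1\rangle\le d(z(P_1))-\ell(P_1),\qquad \langle S_1,\bar S_2\rangle\ge d(z(P_1))-\Delta .$$

The transfer costs at most $s\Delta-\ell(P_1)<0$. ∎

Transfers between two routes limit how far those routes can run together.

**Lemma 3.** *Let $A$ and $B$ be distinct routes of a $(b,k)$-optimal solution. Let $y$ be an interior point of an edge that is thin for both, and let $\omega$ be the length of the part of $T(A)\cap T(B)$ below $y$.*

*(a) $\omega\le4\min\{\mu_A,\mu_B\}$.*

*(b) If $a_A(y)\le a_B(y)$ and $y$ lies in a side branch of a strand $P$ of $B$, then $\omega\le\ell(P)$.*

**Proof.** Let $A$ give its $j=a_A(y)\le K$ demands below $y$ to $B$. In return, let $B$ give a set $S$ of $j$ demands, none of them below $y$.

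Both routes used $[r,y]$ before the exchange, so the cost there does not rise. Below $y$ it falls by $\omega$. Any other point gains a vehicle only if it lies in both $T(S)$ and $T(B-S)$. Local optimality therefore gives

$$\omega\le w\Big(\big(T(S)\cap T(B-S)\big)\setminus[r,y]\Big). \tag{3}$$

For (b), take $S$ from Lemma 1, avoiding the branch that contains $y$. The set on the right of (3) then lies in $P$.

For (a), list in depth-first order the demands of $B$ that are not below $y$. There are at least $Q/2\ge j$ of them. Let $S$ consist of $j$ cyclically consecutive entries, starting with $x$ and ending with $x'$. Consider a point of the set on the right of (3). The demands of $B$ below it are consecutive in the list and include both members and nonmembers of $S$. They must then include $x$ or $x'$. Thus $\omega\le d(x)+d(x')$. Averaging over all starting positions gives $\omega\le2Q\mu_B/(Q/2)=4\mu_B$. The bound $4\mu_A$ follows by symmetry. ∎

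## 2. WORST-CASE ANALYSIS

We first collect the facts about graphs that we need. We then give the examples and the guarantee, and finally combine them. Logarithms are to base 2.

### 2.1. Graphs Without Short Cycles

Call a simple bipartite graph *$b$-sparse* if it has no cycle of length $2b$ or less. Let $m\gamma_b(m)$ be the largest number of edges in a $b$-sparse graph with $m$ vertices on each side. Call a pair $(p,q)$, with $p,q\ge1$, *admissible* for $m$ and $b$ if every $b$-sparse graph with $m'\le m$ left vertices and any number $n'$ of right vertices has at most $pm'+qn'$ edges.

The next lemma uses only standard arguments: the Moore bound and the deletion method of Erdős (1959).

**Lemma 4.** *Let $\gamma=\gamma_b(m)$.*

*(a) The pair $(2\gamma,2\gamma)$ is admissible.*

*(b) If $p$ is a positive integer and $p^{\lfloor b/2\rfloor}\ge m$, then $(p,1)$ is admissible.*

*(c) $m^{1/(2b)}-1\le\gamma\le2\lceil m^{1/b}\rceil$.*

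**Proof.** (a) Let $n=\max\{m',n'\}\ge 1$. If $n\le m$, then at least $m/(2n)$ disjoint copies of the graph fit on $m+m$ vertices, so the graph has at most $2\gamma n$ edges. If $n>m$, divide the right vertices into at most $2n/m$ groups of size at most $m$. Each group meets at most $\gamma m$ edges.

(b) Repeatedly delete left vertices of degree at most $p$ and right vertices of degree at most 1. It suffices to show that nothing remains. Otherwise, more than $p^{\lfloor b/2\rfloor}$ nonbacktracking walks of length $2\lfloor b/2\rfloor$ start at any remaining left vertex. They end at distinct left vertices, since there is no cycle of length at most $2b$. This contradicts $m'\le m$.

(c) For the upper bound, repeat the last argument with threshold $\lceil m^{1/b}\rceil$ on both sides and walks of length $b$. For the lower bound, put $\alpha=m^{1/(2b)}$. We may assume that $\alpha\ge2$. Choose each of the $m^2$ possible edges independently with probability $\alpha/m$. We expect $\alpha m$ edges and at most $\sum_{s=2}^b\alpha^{2s}/(2s)\le m$ cycles of length at most $2b$. Delete one edge from each such cycle. ∎

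### 2.2. Lower Bounds

Part (a) below is the example of Thompson and Psaraftis, reduced to a single edge. The examples for (b) and (c) resist transferred sets of any size.

**Theorem 1.** *For all $b\ge2$ and $\kappa\ge1$, the ratio $R_{wc}(m,b,\kappa)$ is at least*

*(a) $\min\{m,\lfloor\kappa/2\rfloor\}$;*

*(b) $\gamma_b(m)/3$;*

*(c) $\frac14\lfloor\log m/(2\log\log m)\rfloor$, provided that $m\ge2^{16}$.*

*Bounds (b) and (c) hold even if all demands are equidistant from the depot.*

**Proof.** For (a), let $c=\min\{m,\lfloor\kappa/2\rfloor\}$, and assume that $c\ge1$. Put $Q=c(k+1)\le\kappa k$ demands at the far end of one edge, and give $k+1$ of them to each of $c$ vehicles. No transfer frees a vehicle, although one vehicle would suffice.

For (b) and (c), fix $g\ge2$ and $\eta\ge0$, and write $\gamma=\gamma_g(m)$. Take a $g$-sparse graph $G$ with $\gamma m$ edges. Its left vertices are the vehicles $1,\dots,m$, and we call its $m$ right vertices *hubs*. Set $Q=2(m+1)^{m+1}$ and build an instance and a solution as follows.

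1. Join each nonisolated hub to the depot by an edge of length 1.
2. For each edge $(v,x)$ of $G$, attach a new edge of length $\eta$ to hub $x$. At its tip place a *group* of $(m+1)^v$ demands, served by vehicle $v$. If $\eta=0$, place the group at $x$ itself.
3. For each vehicle, attach a new edge of length $1+\eta$ to the depot. At its tip place a private group that fills the vehicle. This group has more than $Q/2$ demands.

Consider a transfer through $s$ routes, with sets of any size. All vehicles are full, so all the $S_i$ have the same size $j$. Passing the sets $\bar S_i$ in the opposite direction produces the same partition. We may therefore assume that $0<j\le Q/2$.

Call $A_i$ *undivided* if $S_i$ is a union of whole groups. If the route of vehicle $v$ is undivided, then its transferred set consists of hub groups, so $(m+1)^v\le j<(m+1)^{v+1}$. Hence at most one route is undivided. Every other route has $\langle S_i,\bar S_i\rangle\ge1+\eta$. Also $\langle S_i,\bar S_{i+1}\rangle$ is 0 or 1, because two vehicles share at most one hub.

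By (2), a transfer of negative cost must satisfy three conditions:

- some route, say $A_1$, is undivided;
- for every $i$, the sets $S_i$ and $\bar S_{i+1}$ use a common hub $x_i$;
- $(s-1)\eta<1$.

Since $A_1$ is undivided, $x_1\ne x_s$. The walk $x_1,A_2,x_2,\dots,A_s,x_s$ in $G$ avoids $A_1$, which is adjacent to both of its ends. So $G$ has a cycle of length at most $2s$, and $s>g$. Thus no transfer through at most $g$ routes has negative cost. If $\eta=1/g$, the third condition excludes all longer transfers as well.

The solution costs $L=(1+\eta)(\gamma+1)m$. Now list all demands in depth-first order and cut the list into $m$ routes of size $Q$. Each cut adds at most $1+\eta$ to the cost $W$ of covering the tree once. Since $W\le m+\eta\gamma m+(1+\eta)m$, we get $L^*\le(1+\eta)(3+\eta\gamma)m$, and

$$L/L^*\ge\frac{\gamma}{3+\eta\gamma}.$$

For (b), take $g=b$ and $\eta=0$. For (c), take $g=\lfloor\log m/(2\log\log m)\rfloor\ge2$ and $\eta=1/g$. Lemma 4(c) gives $\gamma\ge\log m-1\ge g$, so the ratio is at least $g/4$. ∎

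### 2.3. The Upper Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $(p,q)$ is admissible for $m$ and $b\ge 2$, then every $(b,k)$-optimal solution of a unit-demand tree instance with $m$ vehicles and $Q/k\le\kappa$ satisfies*

$$L\le C\,(\kappa+p+qb\log b)\,L^*.$$

*If all real demands are equidistant from the depot, the factor $\log b$ may be omitted.*

**Proof.** The cost $L$ is the total length of the thick edges and the strands of all routes. We bound it in four parts. Lemma 2 applies to strands of similar length, so the main task is to avoid paying for the whole tree once at every length scale.

*Thick edges.* The integral of $a_A$ over $T$ is $Q\mu_A$. The thick edges of $A$ therefore have length at most $Q\mu_A/K\le2\kappa\mu_A$. By (1), thick edges contribute at most $2\kappa L^*$.

*Long strands.* Call a strand $P$ of $A$ *long* if $\ell(P)>8\mu_A$, and *short* otherwise. Suppose that the lower halves of two long strands from different routes meet. Let $P$, a strand of $A$, be the one whose top is lower, with ties broken arbitrarily. Then the upper half of $P$ lies in both strands. This contradicts Lemma 3(a) at a point just below the top of $P$. Since strands of one route share no edge, the long strands contribute at most $2W$.

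To treat the short strands, we need a coarse picture of $T$ at each scale. From now on, $t$ ranges over the powers $2^i$, $i\in\mathbb Z$. Let $h(y)$ be the greatest length of a descending path from $y$, and let $T^t=\{y:h(y)\ge t\}$. If it is not empty, $T^t$ is a tree rooted at $r$. Let $X_t$ consist of its root, its leaves and its branch points. Here a leaf is a point with nothing else of $T^t$ below it.

If $T^t$ has $\lambda_t$ leaves, then $|X_t|\le2\lambda_t$. From each leaf there descends a half-open path of length $t/2$ on which $t/2<h\le t$. These paths are disjoint over all leaves and all $t$. Hence $\sum_t t|X_t|\le4W$.

Let $V_t$ be the set of points of $T^t$ within distance $66t$ of $X_t$. The points of $X_t$ cut $T^t$ into at most $|X_t|$ paths, so $w(V_t)\le132t|X_t|$ and

$$\sum_t w(V_t)\le528W. \tag{4}$$

A short strand $P$ has *scale* $t$ if $2t\le\ell(P)<4t$. It is *anchored* if its top is within distance $62t$ of $X_t$, and *floating* otherwise.

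*Floating strands.* Let $h_A(y)$ be the greatest length of a descending path from $y$ in $T(A)$. Partition $T(A)$ into descending paths, called *limbs*, by continuing at every vertex other than $r$ into a branch of greatest height. A point is *low* for $A$ if it lies in the lowest quarter of its limb. Summed over all routes, the low points have length $L/4$. We ignore the vertices of $T$, which have no length.

Suppose that $y\in T(A)$ is not low for $A$. The top $v$ of its limb is then within $3h_A(y)$ of $y$. Either $v=r$, or two branches of height at least $h_A(y)$ descend from $v$. Consequently, for every power of two $\tau<h_A(y)$,

$$y\in T^\tau\quad\text{and}\quad\operatorname{dist}(y,X_\tau)\le3h_A(y). \tag{5}$$

Say that $A$ *claims* $y$ if $y$ is interior to the upper half of a floating strand of $A$ and is not low for $A$. Let that strand have scale $t$. Then $h_A(y)>t$ and $\operatorname{dist}(y,X_t)>60t$, so (5) gives

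$$h_A(y)>20t. \tag{6}$$

Label the claim with the power of two $H$ for which $H<h_A(y)\le2H$. By (5), $y\in V_H$.

We show that two routes $A$ and $B$ cannot claim the same point $y$ with the same label $H$. Let $P$ and $P'$ be their strands through $y$, and let $t$ be the larger of the two scales. By (6), $H>10t$. Both $T(A)$ and $T(B)$ therefore contain a path that descends more than $10t$ from $y$. The first $9t$ of each path lies in $T^t$, which does not branch within $60t$ of $y$. So the two paths agree for a length $9t$.

Choose a nonvertex point $y'$ on this common path, strictly between $4t$ and $5t$ below $y$. Both strands are shorter than $4t$, so $y'$ lies in a side branch of each, on an edge that is thin for both routes. Below $y'$ the routes overlap by more than $4t>\max\{\ell(P),\ell(P')\}$. This contradicts Lemma 3(b), whichever route has the smaller load at $y'$.

The claimed points, counted once for each claim, thus have length at most $\sum_H w(V_H)$. By (4), the upper halves of the floating strands have total length at most $L/4+528W$. The floating strands contribute at most $L/2+1056W$.

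*Anchored strands.* Fix $t$ and put $\delta=t/(8b)$. Among the ends of the anchored strands of scale $t$, choose a maximal set $Z_t$ of points that are pairwise more than $4\delta$ apart. Assign each such strand to a point of $Z_t$ within $4\delta$ of its end.

Form a bipartite graph $G_t$. Its left vertices are the $m_t$ routes that have an anchored strand of scale $t$, and its right vertices are the points of $Z_t$. Each strand gives an edge from its route to its assigned point.

Strands assigned to the same point have ends within $\Delta=8\delta=t/b$ of each other. Two strands of scale $t$ in the same route have ends at least $2t$ apart, because one of them lies entirely below the last common ancestor of the two ends. Hence $G_t$ is simple. A cycle of length $2s\le2b$ in $G_t$ would satisfy the hypothesis of Lemma 2, since $s\Delta\le t<2t$. So $G_t$ is $b$-sparse, and the anchored strands contribute at most

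$$\sum_t4t\,\big(p\,m_t+q\,|Z_t|\big). \tag{7}$$

A route $A$ with a short strand of scale $t$ has $t\le4\mu_A$. Summing a geometric series for each route gives $\sum_t t\,m_t\le8\sum_A\mu_A\le8L^*$.

For each $z\in Z_t$, consider the ancestors of $z$ at distance in $[\delta,2\delta)$. For fixed $t$, these paths are disjoint. Each lies on an anchored strand, and hence within $66t$ of $X_t$. Every point on them therefore belongs to $V_t$ or satisfies $\delta\le h<t$. Thus

$$\delta\,|Z_t|\le w(V_t)+w\big(\{y:\ t/(8b)\le h(y)<t\}\big).$$

A point belongs to the last set for at most $\lceil\log 8b\rceil$ values of $t$. By (4),

$$\sum_t t\,|Z_t|\le8b\,\big(528+\lceil\log8b\rceil\big)\,W .$$

So (7) is $O(p+qb\log b)L^*$. Adding the four parts gives

$$L\le L/2+O(\kappa+p+qb\log b)\,L^*,$$

which proves the first assertion.

If all real demands are equidistant from the depot, then every strand ends at a point with $h=0$. The paths chosen above $Z_t$ then satisfy $\delta\le h<2\delta$, so they are disjoint across scales as well. This gives $\sum_t t|Z_t|\le8bW$ and removes the logarithm. ∎

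### 2.4. The Worst-Case Ratio

**Theorem 3.** *For every fixed $b\ge2$, the worst-case ratio for unit demands on trees is*

$$R_{wc}(m,b,\kappa)=\Theta\big(\min\{m,\ \kappa+\gamma_b(m)\}\big),$$

*with constants that depend only on $b$. In particular, $R_{wc}(m,b,1)=O(m^{1/b})$, and this order is attained for $b=2,3,5$.*

**Proof.** The lower bound follows from Theorem 1(a) and (b). The upper bound follows from Theorem 2, Lemma 4(a) and $R_{wc}\le m$. Lemma 4(c) gives $\gamma_b(m)=O(m^{1/b})$. The incidence graphs of projective planes show that $\gamma_2(m)=\Omega(m^{1/2})$. The bipartite graphs of girth 8 and 12 of Benson (1966) show that $\gamma_3(m)=\Omega(m^{1/3})$ and $\gamma_5(m)=\Omega(m^{1/5})$. ∎

Theorem 3 holds whatever the order of $\gamma_b(m)$ may be. For each fixed $b$, it makes the statement $R_{wc}(m,b,1)=\Theta(m^{1/b})$ equivalent to the corresponding case of the girth conjecture of Erdős (1964).

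We next let the cycle length grow. For $m\ge4$, put $b_0=2\lceil2\log m/\log\log m\rceil$.

**Theorem 4.** *For unit demands on trees and all $b\ge b_0$, including cycles of unlimited length, $R_{wc}(m,b,\kappa)$ is*

$$\Omega\Big(\min\Big\{m,\ \kappa+\frac{\log m}{\log\log m}\Big\}\Big)\quad\text{and}\quad O\big(\min\{m,\ \kappa+\log m\}\big).$$

*If $\kappa=1$ and all demands are equidistant from the depot, the worst-case ratio is $\Theta(\log m/\log\log m)$.*

**Proof.** A $(b,k)$-optimal solution is also $(b_0,k)$-optimal. With $p=\lceil\sqrt{\log m}\,\rceil$ we have $p^{b_0/2}\ge m$, so Lemma 4(b) shows that $(p,1)$ is admissible for $m$ and $b_0$. Moreover,

$$p+b_0=O(\log m/\log\log m),\qquad b_0\log b_0=O(\log m).$$

Theorem 2 gives both upper bounds. Theorem 1(a) and (c) give the lower bounds. ∎

Cycles of this length are necessary. By Theorem 1(b) and Lemma 4(c), any guarantee polynomial in $\log m$ requires $b=\Omega(\log m/\log\log m)$.

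## 3. RESTRICTED CYCLIC TRANSFER NEIGHBORHOOD SEARCH

Finding a negative cost cycle through distinct routes is NP-hard for general arc costs (Thompson and Orlin). When $k$ is large, even writing down the usual auxiliary graph takes exponential time. The proof of Theorem 2, however, uses only a few transfers. Its graphs $G_t$ are undirected and have at most one vertex for each route, so their cycles pass through distinct routes automatically. This suggests the following algorithm for a tree with $n$ edges.

**STEP 1.** Start from any solution. Round each edge length up to a multiple of $W/(mn)$, and use the rounded lengths from here on.

**STEP 2.** For each ordered pair of routes and each edge that is thin for both, evaluate the exchanges in the proof of Lemma 3. If one has negative cost, perform it and repeat Step 2.

**STEP 3.** For each scale that has an anchored strand, build $G_t$ and find a shortest cycle. If some cycle has length at most $2b$, perform the transfer of Lemma 2 and return to Step 2. Otherwise stop.

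**Theorem 5.** *Let $(p,q)$ be admissible for $m$ and $b$. On a unit-demand tree instance with rational lengths and $Q/k\le\kappa$, the algorithm performs at most $2m^2n$ transfers, each a $(b,k)$-transfer. It runs in time polynomial in $m$, $Q$ and the encoding size of the tree. It returns a solution of cost at most $2C(\kappa+p+qb\log b)L^*$.*

**Proof.** Rounding adds at most $W\le L^*$ to the cost of any solution, so it at most doubles the optimum. The rounded starting cost is at most $2mW$. Every transfer lowers the rounded cost by at least $W/(mn)$, which bounds the number of transfers.

The exchanges in Lemma 3 depend on $y$ only through the edge that contains it. For a given pair of routes and a given edge, there are at most $Q$ exchanges in part (a) and at most one for each strand in part (b). The set in Lemma 1 is found by scanning the permitted blocks in reverse order and taking each block that still fits. The sets $X_t$ come from the heights of the vertices, each $Z_t$ is chosen greedily, and shortest cycles are found by breadth-first search. At most $mn$ scales have a strand. Each iteration therefore takes polynomial time.

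On termination, the conclusions of Lemma 3 hold and every $G_t$ is $b$-sparse. These are the only consequences of local optimality used in the proof of Theorem 2. That bound therefore holds for the rounded instance, and restoring the original lengths cannot increase the cost. ∎

In particular, running the algorithm with $b=b_0$ and $k\ge Q/\log m$ gives ratio $O(\log m)$.

## 4. CONCLUSION

For unit demands on a tree, the size of the transferred sets and the length of the cycles control separate terms of the worst-case ratio, and neither can replace the other. When sets of any size may move, a third route lowers the ratio from order $m^{1/2}$ to order $m^{1/3}$. Cycles through $O(\log m/\log\log m)$ routes lower it to $O(\log m)$. Thus the near equivalence of three-route and variable depth search seen in experiments does not extend to the worst case of the full neighborhoods.

The results have three limits. For long cycles on general trees, a factor of $\log\log m$ separates our bounds. The examples for Theorem 1(b) and (c) use a capacity exponential in $m$, and we have not determined the ratio as a function of $Q$ itself. Finally, our guarantees rest on Lemma 1, which needs both a tree and unit demands, so we claim none for other networks or for indivisible demands of unequal size.
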